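\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}

\title{A Sharp Existence Threshold for the Indirect Optimal Control of
Planar Advection-Diffusion Fields by Robotic Swarms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal control problem of Sinigaglia, Manzoni, Braghin and
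Berman, in which a mean-field swarm steers a planar advection-diffusion field
through the product of its density and an actuator intensity. We determine
how much integrability must be required of the swarm velocity for optimal
controls to exist. We assume that the domain is bounded and either convex or
$C^2$, that the actuation has positive weight in the cost, and that the zero
control has positive cost. If the integral of the $p$-th power of the speed is
added to the quadratic cost, an unconstrained optimal control exists in the
original control space $L^2(0,T;L^\infty)$ if and only if $p\ge4$. If instead
the velocity is confined to a ball of $L^r(0,T;L^p)$ with
$(r,p)\ne(\infty,2)$, and the actuation ranges over $L^2$, an optimal control
exists if and only if $1/p+1/r\le1/2$. For $(r,p)=(\infty,2)$, it exists for
small balls and does not exist for large ones. In every negative case the
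infimum is zero. This includes the purely quadratic problem, so the existence
theorem originally stated for that problem requires correction. The negative
results come from velocities that compress the swarm on a Cantor-like set of
times, which makes actuation arbitrarily cheap.
\end{abstract}

\section{Introduction}

A large group of mobile robots can act on its surroundings, for example by
releasing or absorbing a substance carried by a current. A mean-field
description turns the design of such a mission into a control problem for
Partial Differential Equations (PDEs) whose size does not depend on the number
of robots. \citet{SMBB} proposed an optimal control problem (OCP) of this
kind. The swarm density $q$ is transported by a velocity $\bu$, the
environmental field is forced by $kq$, where $k$ is the actuator intensity,
and the cost is quadratic. Their main result, Theorem~3 of the arXiv version,
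asserts that an optimal pair $(\bu,k)$ exists in $L^2(0,T;L^\infty)$, with no
constraint on the controls. Its sketched proof extracts a weak* limit of a
minimizing sequence in that space. The cost, however, bounds the controls only
in $L^2$ of space-time.

In this paper, we show that this gap cannot be filled, and we find the exact
exponents for which the conclusion holds. Earlier existence results for the
control of a Kolmogorov forward equation typically rely on pointwise control
bounds \citep{FG,Roy} or on controls that depend on time alone \citep{EKB,AT}.
For semilinear equations with additive controls, \citet{CW} remove the bounds
and recover boundedness from the optimality system, an idea that we also use.
For the drift equation alone, energy estimates under the
Ladyzhenskaya--Prodi--Serrin condition are classical \citep{LSU}.
\citet{BCCS} show that this condition is sharp for estimates that are uniform
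in time, using inward drifts that concentrate the solution at one instant.
\citet{Hey}, in a study of large deviations, constructs singular and
discontinuous limits of densities whose drifts are bounded in $L^2$. The idea
of concentrating a density at low cost comes from these two works. For the OCP
we need more: the density must become large in $L^2$ of space-time, while the
concentrated source that it carries must produce an accurate field in $L^2$.
In the plane, the endpoint example of \citet[Theorem~5.3]{BCCS} remains square
integrable in space-time, and an instantaneous point source produces a field
that is not square integrable. We overcome both obstacles by repeating the
compression on a Cantor-like set of times.

We work on bounded planar domains that are convex or $C^2$, with a positive
weight on $k$. We first prove existence when $\bu$ is bounded in
$L^r(0,T;L^p)$ with $1/p+1/r\le1/2$ (the bound being small if $p=2$), or is
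penalized in $L^p$ with $p\ge4$. No bound is placed on $k$. We then derive
optimality conditions and show that every minimizer of the penalized problem
lies in $L^2(0,T;L^\infty)$, even for $L^2$ data and the critical exponent
$p=4$. Next, we prove that for all other exponents the infimum is zero, so
that it is not attained unless the zero control has zero cost.
Theorem~\ref{thm:main} collects these results. We close by applying them to
the two test cases of \citet{SMBB}.

\section{Problem formulation}

Let $\Omega\subset\mathbb{R}^2$ be a bounded domain with outer normal
$\mathbf{n}$, and let $Q=\Omega\times(0,T)$. Given the fluid velocity $\bF$,
the swarm density $q$ and the environmental field $S$ solve
\begin{equation}\label{dyn}
\begin{aligned}
&\partial_tq+\nabla\cdot\big(-D_q\nabla q+(\bu+\bF)q\big)=0
   &&\text{in }Q,\\
&\partial_tS-D_S\Delta S+\bF\cdot\nabla S=kq &&\text{in }Q,\\
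&\big(-D_q\nabla q+(\bu+\bF)q\big)\cdot\mathbf{n}=0,\qquad
   S=S_d1_{\Gamma_d} &&\text{on }\partial\Omega\times(0,T),\\
&q(0)=q_0,\qquad S(0)=S_0 &&\text{in }\Omega,
\end{aligned}
\end{equation}
where $\Gamma_d$ is a Borel subset of $\partial\Omega$. For a target $z$ and
weights $\alpha_T,\alpha,\beta,\gamma\ge0$, the cost of \citet{SMBB} is
\begin{equation}\label{cost}
J(\bu,k)=\frac{\alpha_T}{2}\int_\Omega(S-z)^2(\cdot,T)
+\frac{\alpha}{2}\int_Q(S-z)^2
+\frac{\beta}{2}\int_Q|\bu|^2+\frac{\gamma}{2}\int_Qk^2 .
\end{equation}

We write $\norm{\cdot}_p$ for the norm of $L^p(\Omega)$. The space
$L^rL^p=L^r(0,T;L^p(\Omega))$ consists of the measurable functions on $Q$
whose iterated norm $\norm{\cdot}_{r,p}$ is finite. We use the same notation
for vector fields. The original control space is
\[
\cU=\{(\bu,k):\ \bu\in L^2L^\infty,\ k\in L^2L^\infty\}.
\]
We consider two ways of limiting the velocity. The \emph{penalized problem},
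for fixed $\delta>0$ and $1\le p<\infty$, is to minimize over $\cU$ the
functional
\[
J_p(\bu,k)=J(\bu,k)+\frac{\delta}{p}\int_Q|\bu|^p\in[0,\infty].
\]
The \emph{budget problem}, for $p,r\in[1,\infty]$ and $0<M<\infty$, is
\begin{equation}\label{budget}
\text{minimize }J(\bu,k)\quad\text{subject to}\quad
\norm{\bu}_{r,p}\le M,\quad k\in L^2(Q),
\end{equation}
where $\bu$ ranges over the admissible velocities defined in
Section~\ref{sec:analysis}. For instance, $(r,p)=(\infty,\infty)$ is a speed
limit and $(r,p)=(2,2)$ is a bound on the propulsion term of \eqref{cost}.

\section{The Optimal Control Problem}

This section treats existence, then the optimality system and the regularity
of minimizers, then non-existence. The last subsection combines the three.

\subsection{Analysis}\label{sec:analysis}

The following assumptions are in force throughout the paper:
\begin{gather}
\bF\in L^\infty(\Omega)^2,\tag{A1}\\
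D_S,D_q>0,\tag{A2}\\
S_d\text{ is bounded},\tag{A3}\\
q_0,S_0\in L^2(\Omega),\tag{A4}\\
q_0\ge0,\quad \textstyle\int_\Omega q_0=1,\quad
z\in C([0,T];L^2(\Omega)),\quad\gamma>0,\tag{A5}\\
\Omega\text{ is convex or has a $C^2$ boundary.}\tag{A6}
\end{gather}
The first four are those of \citet{SMBB}, where $q$ is likewise a probability
density and the regularity of $z$ and $\Omega$ is left unspecified.

By linearity, $S=S^\circ+\cG(kq)$. Here $S^\circ$ is the uncontrolled field,
and $\cG f$ solves the field equation with source $f$ and zero initial and
boundary data. The energy estimate and Ladyzhenskaya's embedding
$L^\infty L^2\cap L^2(0,T;H^1(\Omega))\subset L^4(Q)$ show that
\[
\cG:L^{4/3}(Q)\to C([0,T];L^2(\Omega))\quad\text{is bounded.}
\]
The datum $S_d1_{\Gamma_d}$ need not have an $H^1$ extension, so we define
$S^\circ$ through its bounded harmonic extension $\tilde S_d$. Since
$|\nabla\tilde S_d|\le C/\operatorname{dist}(\cdot,\partial\Omega)$, Hardy's
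inequality gives $\bF\cdot\nabla\tilde S_d\in H^{-1}(\Omega)$. Hence
$S^\circ-\tilde S_d$ is determined as a variational solution in
$L^2(0,T;H_0^1(\Omega))$, and $S^\circ\in C([0,T];L^2(\Omega))$.

Let $\Phi(f)$ be the sum of the first two terms of \eqref{cost} for
$S=S^\circ+\cG f$. It is a continuous convex quadratic functional on
$L^{4/3}(Q)$, and $\Phi(0)=J(\mathbf{0},0)$.

Let $G(x,y,t)$ be the Green function of $\cG$, and let $H(x,y,t)$ be the
Neumann heat kernel of $\partial_t-D_q\Delta$. Both are nonnegative and
continuous on $\Omega\times\Omega\times(0,T]$, and there
\begin{equation}\label{gauss}
G+H+t^{1/2}|\nabla_yH|\le Ct^{-1}e^{-c|x-y|^2/t}.
\end{equation}
See \citet{Aronson} for $G$, \citet[Theorem~3.2.9]{Davies} for $H$, and
\citet[Theorems~1.1 and~1.2]{WY} for the gradient under (A6). Set
\begin{align*}
\cH g(x,t)&=\int_\Omega H(x,y,t)g(y)\,dy,\\
\cK\bg(x,t)&=\int_0^t\!\!\int_\Omega
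   \nabla_yH(x,y,t-\tau)\cdot\bg(y,\tau)\,dy\,d\tau,\\
\cI g(x,t)&=\int_0^t\!\!\int_\Omega
   (t-\tau)^{-3/2}e^{-c|x-y|^2/(t-\tau)}g(y,\tau)\,dy\,d\tau .
\end{align*}
A star denotes the operator with the transposed kernel. Then
$|\cK\bg|\le C\cI|\bg|$ and $|\cK^*g|\le C\cI^*|g|$.

\begin{lem}[Bounds on the heat potentials]\label{lem:pot}
We have $\norm{\cH g}_{2,\infty}+\norm{\cH g}_{4,4}\le C\norm{g}_2$, and the
same holds with $H$ replaced by any kernel bounded in modulus by the
right-hand side of \eqref{gauss}. Moreover,
\begin{equation}\label{bilin}
\norm{\cI(bw)}_{n,l}+\norm{\cI^*(bw)}_{n,l}
\le C\norm{b}_{r,p}\norm{w}_{n,l}
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(a)] $1/p+1/r=1/2$, $\ r,n<\infty$, $\ 1/p+1/l\le1$ and $1/r+1/n<1$;
\item[(b)] $4<r=p<\infty$ and $n=l=\infty$;
\item[(c)] $(r,p)=(\infty,2)$ and $n=l=4$.
\end{itemize}
\end{lem}

\begin{proof}
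By \eqref{gauss},
$\norm{\cH g(t)}_\infty\le C\min\{t^{-1}\norm{g}_1,\norm{g}_\infty\}$. The
sublinear map $g\mapsto\norm{\cH g(\cdot)}_\infty$, with values in functions
on $(0,T)$, is therefore of weak type $(1,1)$ and of type $(\infty,\infty)$.
By the Marcinkiewicz theorem it is bounded from $L^2(\Omega)$ to $L^2(0,T)$.
The $L^4(Q)$ bound follows from $\norm{\cH g}_{\infty,2}\le C\norm{g}_2$ and
$\norm{w}_{4,4}^2\le\norm{w}_{2,\infty}\norm{w}_{\infty,2}$.

By time reversal, it suffices to prove \eqref{bilin} for $\cI$. When
$1/p+1/l\le1$, the H\"older and Young inequalities in space give
\[
\norm{\cI(bw)(t)}_l\le C\int_0^t(t-\tau)^{-1/2-1/p}
\norm{b(\tau)}_p\norm{w(\tau)}_l\,d\tau .
\]
In case (a) the kernel is $(t-\tau)^{-1+1/r}$, and the
Hardy--Littlewood--Sobolev inequality in time gives \eqref{bilin}. In case (b)
the kernel belongs to $L^{p/(p-1)}(0,T)$, and H\"older's inequality suffices.

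For (c), note that $t^{-3/2}e^{-c|x|^2/t}\le C(|x|^2+t)^{-3/2}$. This majorant
decreases in $t$, and its integral over $t>0$ is $2C/|x|$. Thus, if
$\mathcal{M}$ is the Hardy--Littlewood maximal operator in time,
\[
|\cI^*g(x,t)|\le C\int_\Omega|x-y|^{-1}\mathcal{M}g(y,t)\,dy .
\]
The planar Hardy--Littlewood--Sobolev inequality, Fubini's theorem and the
maximal inequality yield
$\norm{\cI^*g}_{4/3,4}\le C\norm{\mathcal{M}g}_{4/3,4/3}
\le C\norm{g}_{4/3,4/3}$. By duality,
$\norm{\cI(bw)}_{4,4}\le C\norm{bw}_{4,4/3}
\le C\norm{b}_{\infty,2}\norm{w}_{4,4}$.
\end{proof}

\begin{lem}[Solvability of the drift equations]\label{lem:volt}
Let $\bb=\bu+\bF$ with $\bu\in L^rL^p$. In cases (a) and (b) of
Lemma~\ref{lem:pot}, the maps
\[
w\mapsto w-\cK(\bb w),\qquad \bw\mapsto\bw-\cK^*(\bb\cdot\bw)
\]
are isomorphisms of $L^nL^l$, and their inverses are uniformly bounded for
$\bu$ in bounded subsets of $L^rL^p$. There is $M_0=M_0(\Omega,D_q,T)>0$ such
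that the same holds in case (c) for $\norm{\bu}_{\infty,2}\le M_0$. If two
choices of exponents apply to the same equation, the two solutions coincide.
\end{lem}

\begin{proof}
In cases (a) and (b) we have $r<\infty$. We can thus split $(0,T)$ into at
most $1+C\norm{\bb}_{r,p}^r$ intervals, on each of which $w\mapsto\cK(\bb w)$
has norm at most $1/2$. Since $\cK$ is causal, the equation is solved uniquely
on one interval after another by a Neumann series. Earlier intervals
contribute to the right-hand side and are estimated by \eqref{bilin}. For
$\cK^*$ we proceed backward in time.

In case (c), choose $M_0$ so that $\bu$ contributes at most $1/4$ to the
operator norm. By case (a) with $(r,p)=(2,\infty)$, the field $\bF$
contributes at most $1/4$ on short intervals, and the same argument applies.
For the last claim, use a common refinement of the two partitions. The Neumann
series then agree term by term.
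\end{proof}

We call $\bu$ \emph{admissible} if $\norm{\bu}_{\infty,2}\le M_0$, or if
$\bu\in L^rL^p$ for some $p>2$ and $r$ with $1/p+1/r\le1/2$. In the second
case we may decrease $r$ until $1/p+1/r=1/2$, and then $r<\infty$. By
Lemmas~\ref{lem:pot} and~\ref{lem:volt}, an admissible velocity determines a
unique $q\in L^4(Q)$ with
\begin{equation}\label{mild}
q=\cH q_0+\cK(\bb q),\qquad\bb=\bu+\bF .
\end{equation}
This is Duhamel's formula for the first equation of \eqref{dyn}. If
$\bu\in L^2L^\infty$ or $\bu\in L^4(Q)$, the usual variational solution
belongs to $L^4(Q)$ and satisfies \eqref{mild}, so it equals $q$. In these
cases $q\in C([0,T];L^2(\Omega))\cap L^2(0,T;H^1(\Omega))$ and
$\partial_tq\in L^2(0,T;H^1(\Omega)^*)$.

For $k\in L^2(Q)$ we have $kq\in L^{4/3}(Q)$, so $J(\bu,k)$ is finite. Since
operator inversion is smooth, $\bu\mapsto q$ is smooth from $L^4(Q)$ to
$L^4(Q)$. Hence $J$ is smooth on $L^4(Q)\times L^2(Q)$.

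\begin{thm}[Existence of optimal controls]\label{thm:exist}
Let (A1)--(A6) hold. The budget problem \eqref{budget} has a solution if $p>2$
and $1/p+1/r\le1/2$, and also if $(r,p)=(\infty,2)$ and $M\le M_0$. For
$4\le p<\infty$, the functional $J_p$ attains its minimum on
$L^p(Q)\times L^2(Q)$.
\end{thm}

\begin{proof}
Let $(\bu_j,k_j)$ be a minimizing sequence, and put $r=p$ in the penalized
case. Then $\bu_j$ is bounded in $L^rL^p\subset L^2(Q)$, and $k_j$ is bounded
in $L^2(Q)$ because $\gamma>0$. Along a subsequence,
$(\bu_j,k_j)\rightharpoonup(\bu,k)$ in $L^2(Q)$. The norm $\norm{\cdot}_{r,p}$
is convex and, by Fatou's lemma, lower semicontinuous on $L^2(Q)$. Therefore
$\norm{\bu}_{r,p}\le\liminf\norm{\bu_j}_{r,p}$.

By Lemma~\ref{lem:volt}, the densities $q_j$ are bounded in $L^4(Q)$. Hence
$\bb_jq_j$ and $k_jq_j$ are bounded in $L^{4/3}(Q)$. The operator $\cK$ is
compact on $L^{4/3}(Q)$: its part with $t-\tau>\varepsilon$ has a bounded
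kernel on a set of finite measure, and the remainder has norm at most
$C\varepsilon^{1/2}$. By \eqref{mild}, a subsequence of $q_j$ converges in
$L^{4/3}(Q)$, and by interpolation in $L^2(Q)$, to some $q\in L^4(Q)$.

It follows that $\bb_jq_j\rightharpoonup\bb q$ and
$k_jq_j\rightharpoonup kq$ in $L^{4/3}(Q)$. Thus $q$ solves \eqref{mild} for
$\bu$, and $\Phi(kq)\le\liminf\Phi(k_jq_j)$. The other terms of the cost are
also weakly lower semicontinuous, so $(\bu,k)$ is optimal.
\end{proof}

The proof is unchanged if $(\bu,k)$ must also lie in a closed convex subset of
$L^2(Q)$ that contains the origin.

\subsection{Optimality Conditions}

Theorem~\ref{thm:exist} gives minimizers of $J_p$ only in
$L^p(Q)\times L^2(Q)$. We use the optimality system to show that they belong
to $\cU$. Given $(\bu,k)\in L^4(Q)\times L^2(Q)$, the derivative of $\Phi$ at
$kq$ is represented by the adjoint field
\[
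\lambda_S(y,\tau)=\alpha_T\int_\Omega G(x,y,T-\tau)(S-z)(x,T)\,dx
+\alpha\int_\tau^T\!\!\int_\Omega G(x,y,t-\tau)(S-z)(x,t)\,dx\,dt .
\]
We have $S-z\in C([0,T];L^2(\Omega))$ and
$\norm{G(\cdot,y,t)}_2\le Ct^{-1/2}$. The second term is therefore bounded,
and the first is bounded by $C(T-\tau)^{-1/2}$. Lemma~\ref{lem:pot} applies to
the first term, so
\begin{equation}\label{lamS}
\lambda_S\in L^4(Q)\cap L^2L^\infty,\qquad
\lambda_S\text{ is bounded on }\Omega\times(0,\tau)\text{ for each }\tau<T .
\end{equation}
By Lemmas~\ref{lem:pot} and~\ref{lem:volt} with $(r,p)=(4,4)$ and
$(n,l)=(2,2)$, there is a unique $\bw\in L^2(Q)$ with
\begin{equation}\label{adj}
\bw=\cK^*(k\lambda_S+\bb\cdot\bw).
\end{equation}
This is the integral equation for $\bw=\nabla\lambda_q$, where
$-\partial_t\lambda_q-D_q\Delta\lambda_q-\bb\cdot\nabla\lambda_q=k\lambda_S$
with zero Neumann and terminal data.

\begin{thm}[Regularity of optimal controls]\label{thm:reg}
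Let (A1)--(A6) hold and let $4\le p<\infty$. Every minimizer $(\bu,k)$ of
$J_p$ on $L^p(Q)\times L^2(Q)$ satisfies
\begin{equation}\label{opt}
(\beta+\delta|\bu|^{p-2})\bu+q\bw=0,\qquad\gamma k+q\lambda_S=0 .
\end{equation}
Moreover, $\bu\in L^{p-1}L^\infty$ and $k\in L^2L^\infty$. In particular,
$(\bu,k)\in\cU$.
\end{thm}

\begin{proof}
Variation of $k$ gives the second identity. The derivative $\dot q\in L^4(Q)$
of $q$ in a direction $\bh\in L^p(Q)$ satisfies $\dot q=\cK\bg$, where
$\bg=\bh q+\bb\dot q\in L^2(Q)$. Pairing \eqref{adj} with $\bg$ gives
\[
\int_Q\bw\cdot(\bh q+\bb\dot q)=\int_Q(k\lambda_S+\bb\cdot\bw)\dot q ,
\]
where \eqref{bilin} justifies the use of Fubini's theorem. Hence
$\int_Qk\lambda_S\dot q=\int_Qq\bw\cdot\bh$. The left-hand side is the
derivative of $\Phi(kq)$ in the direction $\bh$, so the first identity
follows.

We now apply Lemma~\ref{lem:volt} repeatedly, starting from $\bb\in L^4(Q)$.
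With $(n,l)=(2,\infty)$, it gives $q\in L^2L^\infty$. Choose
$\tau\in(0,T)$ with $q(\tau)\in L^\infty(\Omega)$, and restart \eqref{mild} at
time $\tau$. The free term is then bounded on $Q'=\Omega\times(\tau,T)$, and
the choice $(n,l)=(6,\infty)$ gives $q\in L^6(\tau,T;L^\infty(\Omega))$.
Consequently $q\bw\in L^{3/2}(Q')$. By \eqref{opt},
\begin{equation}\label{ubound}
\delta|\bu|^{p-1}\le|q||\bw| .
\end{equation}
Since $p-1\ge3$, we obtain $\bu\in L^{9/2}(Q')$. Case (b) now shows that $q$
is bounded on $Q'$.

Both $q$ and $\lambda_S$ lie in $L^2L^\infty$. The first is bounded after time
$\tau$, and by \eqref{lamS} the second is bounded before it. Thus
$k=-q\lambda_S/\gamma\in L^2L^\infty$. Estimate \eqref{bilin} with
$b=|\lambda_S|\in L^4(Q)$ and $w=|k|$ gives
$\cK^*(k\lambda_S)\in L^2L^\infty$. Lemma~\ref{lem:volt}, applied to
\eqref{adj}, then gives $\bw\in L^2L^\infty$. Finally, \eqref{ubound} shows
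that $|\bu|^{p-1}\in L^1L^\infty$.
\end{proof}

\subsection{Concentration of the Swarm}

Producing a source $f=kq$ costs $\frac{\gamma}{2}\int_Qf^2/q^2$, which is
small where the swarm is dense. We construct velocities that exploit this. The
construction also defeats stronger penalties on $k$, so we fix
\begin{equation}\label{sigma}
2\le s<\infty,\qquad0<\sigma<1,\qquad(1-\sigma)(s-1)<1 .
\end{equation}
The cost \eqref{cost} corresponds to $s=2$.

Let $\chi\in C^2(\mathbb{R}^2)$ be radial, equal to $1$ for $|y|\le1/2$ and to
$(1-|y|)_+^3$ for $|y|\ge3/4$, with strictly negative radial derivative for
$1/2<|y|<1$. We have $\Delta\chi\ge0$ for $|y|\ge3/4$, and $\chi\ge1/64$
elsewhere. Hence there is $\kappa>0$ with
\begin{equation}\label{chi0}
D_q\Delta\chi\ge-\kappa\chi .
\end{equation}
For an integer $B\ge2$, put $\rho=B^{-1/(2\sigma)}$, so that
$B\rho^2=\rho^{2(1-\sigma)}$. By \eqref{sigma}, we can fix $B$ so large that
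\begin{equation}\label{param}
B\rho^2\le\min\{1/2,1/\kappa\},\qquad
\vartheta:=e^{2s}\rho^2(B\rho^2)^{1-s}<1 .
\end{equation}
In particular $\rho\le1/2$. By continuity, the set where
$D_q\Delta\chi+\rho^2\chi<0$ lies in a compact subset of $\{1/2<|y|<1\}$. On
that subset $-y\cdot\nabla\chi$ has a positive minimum, and it is nonnegative
everywhere. We can therefore fix $A>0$ with
\begin{equation}\label{chi1}
D_q\Delta\chi-A\,y\cdot\nabla\chi\ge-\rho^2\chi\quad\text{on }\mathbb{R}^2 .
\end{equation}
Set $\Lambda=2B+A/\rho$. All these constants depend only on $D_q$, $s$ and
$\sigma$.

Consider a cylinder
\[
Z=\{|x-x_0|\le\rho^m\}\times[t_0,t_0+\rho^{2m}]\subset Q ,
\]
and call its time interval the \emph{block} of generation $m$. A block of
generation $j$ has length $\rho^{2j}$. To refine it, divide it into $B$ equal
pieces. The final portion of each piece, of length $\rho^{2j+2}$, is a block
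of generation $j+1$, called a \emph{child}. The rest of the piece is a
\emph{gap} of generation $j$. By \eqref{param}, the length of this gap lies
between $\rho^{2j}/(2B)$ and $\rho^{2j}/B$. We refine all blocks of
generations $m,\dots,m+n-1$, where $n\ge1$ is called the \emph{depth}. The
union $E$ of the $B^n$ blocks of generation $m+n$ has measure
$|E|=\rho^{2m}(B\rho^2)^n$.

On each gap of generation $j$, let $R(t)$ decrease affinely from $\rho^j$ to
$\rho^{j+1}$, and define
\[
\bv(x,t)=\Big(\frac{R'(t)}{R(t)}-\frac{A}{R(t)^2}\Big)(x-x_0)\,
1_{\{|x-x_0|<R(t)\}} .
\]
Set $\bv=0$ for $t\in E$. The gaps and $E$ partition the time interval of $Z$,
up to endpoints. Since $|R'|\le2B\rho^{-j}$,
\begin{equation}\label{vsize}
|\bv|\le\Lambda\rho^{-j}\,1_{\{|x-x_0|<\rho^j\}}
\quad\text{on gaps of generation }j .
\end{equation}

For bounded $\bu$, the density is nonnegative and has unit mass at all times.
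By the parabolic Harnack inequality \citep{Aronson} and the connectedness of
$\Omega$, it is strictly positive in $Q$. We track the local masses
\[
\mu_j(t)=\int_\Omega\chi_j(x)q(x,t)\,dx>0,\qquad
\chi_j(x)=\chi\big((x-x_0)/\rho^j\big),\qquad j\ge m .
\]
Note that $\mu_{j+1}\le\mu_j$.

\begin{lem}[Cheap injection of a unit mass]\label{lem:burst}
Let $\bu\in L^\infty(Q)$ satisfy $\bu+\bF=\bv$ in $Z$. There is a bounded
function $\hat k\ge0$, supported in $Z$, such that
\begin{equation}\label{khat}
\int_\Omega\hat kq\,dx=\frac{1_E(t)}{|E|},\qquad
\int_Q\hat k^s\le
\pi e^{s\kappa}\rho^{2m(2-s)}\mu_m(t_0)^{-s}\,\vartheta^n .
\end{equation}
Moreover, for every depth $n$ and every interval $I$,
\begin{equation}\label{frost}
|E\cap I|\le2B^{m+1}|I|^\sigma|E| .
\end{equation}
\end{lem}

\begin{proof}
Let $\varphi$ be $C^1$ in time, $C^2$ in space, and supported in the disc of
$Z$. Within the time interval of $Z$, the weak formulation gives
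\begin{equation}\label{test}
\frac{d}{dt}\int_\Omega\varphi q
=\int_\Omega(\partial_t\varphi+D_q\Delta\varphi+\bv\cdot\nabla\varphi)\,q .
\end{equation}

On a gap $[t',t'']$ of generation $j$, take $\varphi=\chi(y)$ with
$y=(x-x_0)/R(t)$. The terms containing $R'$ cancel, and \eqref{chi1} gives
\[
\partial_t\varphi+D_q\Delta\varphi+\bv\cdot\nabla\varphi
=R^{-2}(D_q\Delta\chi-A\,y\cdot\nabla\chi)(y)\ge-\rho^{-2j}\varphi .
\]
As $t''-t'\le\rho^{2j}/B$, it follows that
\begin{equation}\label{gap}
\mu_j(t'')\ge\mu_{j+1}(t'')\ge e^{-1/B}\mu_j(t').
\end{equation}

On a child $[t',t'']$ of generation $j+1$, take $\varphi=\chi_j$. During the
whole child, $\bv$ vanishes outside the disc of radius
$\rho^{j+1}\le\rho^j/2$, and $\chi_j$ is constant on that disc. Hence
$\bv\cdot\nabla\chi_j=0$, however often the child has been refined. By
\eqref{chi0} and \eqref{param},
\begin{equation}\label{child}
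\mu_j(t'')\ge e^{-\kappa\rho^2}\mu_j(t')\ge e^{-1/B}\mu_j(t').
\end{equation}

A refined block of generation $j$ consists of $B$ gaps and $B$ children in
alternation. By \eqref{gap} and \eqref{child}, the value of $\mu_{j+1}$ at the
start of any child is at least $e^{-2}$ times the value of $\mu_j$ at the
start of the block. By induction, $\mu_{m+n}\ge e^{-2n}\mu_m(t_0)$ at the
start of each block of $E$. On such a block $\bv=0$, so \eqref{test} and
\eqref{chi0} give
\[
\mu_{m+n}(t)\ge e^{-\kappa-2n}\mu_m(t_0),\qquad t\in E .
\]
Define
\[
\hat k(x,t)=\frac{1_E(t)\,\chi_{m+n}(x)}{|E|\,\mu_{m+n}(t)} .
\]
The identity in \eqref{khat} is immediate. Also
\[
\int_Q\hat k^s\le
\pi\rho^{2(m+n)}|E|^{1-s}e^{s(\kappa+2n)}\mu_m(t_0)^{-s},
\]
which is the bound in \eqref{khat}.

Since $B^m\rho^{2m\sigma}=1$, inequality \eqref{frost} is trivial when
$|I|>\rho^{2m}$. Otherwise, choose $j\ge m$ with
$\rho^{2j+2}<|I|\le\rho^{2j}$. If $j\le m+n$, then $I$ overlaps at most two
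blocks of generation $j$, and each contains the fraction $B^{m-j}$ of $E$. If
$j>m+n$, then $|I|/|E|\le B^{-n}\rho^{2(j-m-n)}\le B^{m-j}$. In both cases
$|E\cap I|\le2B^{m-j}|E|$. To conclude, note that
$B^{-j}=B\rho^{(2j+2)\sigma}\le B|I|^\sigma$.
\end{proof}

As the depth grows, the actuation cost in \eqref{khat} tends to zero, while
\eqref{frost} holds with a fixed constant. The latter bound will control the
field in $L^2(Q)$ when many injections are superposed.

\begin{thm}[Vanishing of the infimum]\label{thm:zero}
Let (A1)--(A6) hold. Let $2\le s<\infty$ and $p,r\in[1,\infty]$ satisfy
\[
\frac1p+\frac1{r(s-1)}>\frac12 .
\]
There is $M_1=M_1(D_q,p,r,s)$ such that, for every $\eta>0$, there are
controls $\bu,k\in C_c^\infty(Q)$ with
\[
\norm{\bu}_{\infty,2}\le M_1,\qquad
J(\bu,k)+\norm{\bu}_{r,p}+\norm{k}_{s,s}<\eta .
\]
\end{thm}

\begin{proof}
Take $1-\sigma$ slightly smaller than $1/(s-1)$, so that \eqref{sigma} holds
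and
\[
\theta:=\frac1p+\frac{1-\sigma}{r}-\frac12>0 .
\]
Fix $B$, $\rho$ and $\Lambda$ as above, and let $M_1=\sqrt\pi\Lambda+1$. It
suffices to find bounded controls with compact support in $Q$. Indeed,
mollification does not increase mixed norms, and $J$ is continuous on
$L^4(Q)\times L^2(Q)$.

\emph{Step 1: a source that tracks the target.}
Consider the smooth functions $w$ on $\overline Q$ that vanish near $t=0$ and
near $\partial\Omega$. The pairs $(w,w(T))$ are dense in
$L^2(Q)\times L^2(\Omega)$. Each such $w$ equals $\cG\tilde f$ for the bounded
function $\tilde f=\partial_tw-D_S\Delta w+\bF\cdot\nabla w$. Hence
$\inf\Phi=0$. By continuity of $\Phi$ on $L^{4/3}(Q)$, we can fix
$f\in C_c(Q)$ with $\Phi(f)<\eta$. Constants below may depend on $f$, but not
on $m$ or on the depths.

\emph{Step 2: the controls.}
Fix a sequence $(x_i)$ that is uniformly distributed in $\Omega$. For an
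integer $m$, let $N=B^m$ and
\[
t_i=\frac{(i-1)T}{N},\qquad c_i=\frac{T|\Omega|}{N}f(x_i,t_i),
\qquad1\le i\le N .
\]
For every $\psi\in C(Q)$,
\begin{equation}\label{equi}
\sum_ic_i\psi(x_i,t_i)\to\int_Q\psi f\qquad(m\to\infty).
\end{equation}
To see this, approximate $\psi f$ uniformly by functions that are continuous
in $x$ and piecewise constant in $t$, and use uniform distribution on each
range of indices $aN<i\le a'N$.

From now on we keep only the indices with $c_i\ne0$. Let
$Z_i=\{|x-x_i|\le\rho^m\}\times[t_i,t_i+\rho^{2m}]$. For large $m$, these
cylinders and the support of $f$ lie in a fixed compact set $K\subset Q$.
Since $N\rho^{2m}\le2^{-m}$, the time interval of $Z_i$ lies in the slot
$[t_i,t_i+T/N)$ for large $m$.

In $Z_i$ we perform the construction above with depth $n_i$, obtaining
$\bv_i$, $E_i$ and $\hat k_i$. We set
\[
\bu_m=\sum_i(\bv_i-\bF)1_{Z_i},\qquad k_m=\sum_ic_i\hat k_i .
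\]
The depths are chosen in increasing order of $i$. The density at time $t_i$ is
positive and depends only on the earlier depths. By \eqref{khat} and
$\vartheta<1$, we can choose $n_i$ so that
$\norm{c_i\hat k_i}_{s,s}\le N^{-2}$. Thus $k_m\to0$ in $L^s(Q)$, and hence in
$L^2(Q)$.

\emph{Step 3: the size of the velocity.}
The gaps of generation $j$ of all the cylinders have total length at most
$NB^{j-m}\rho^{2j}=\rho^{2j(1-\sigma)}$. By \eqref{vsize} and the triangle
inequality,
\[
\norm{\bu_m}_{r,p}\le\pi\Lambda\sum_{j\ge m}\rho^{2j\theta}
+\pi\norm{\bF}_\infty\rho^{m(2\theta+1)}\to0 .
\]
The same estimate for the exponents $(2,2)$, with $(1-\sigma)/2$ in place of
$\theta$, gives $\norm{\bu_m}_{2,2}\to0$. At almost every time at most one gap
is active. Therefore
$\norm{\bu_m}_{\infty,2}\le\sqrt\pi(\Lambda+\rho^m\norm{\bF}_\infty)\le M_1$
for large $m$.

\emph{Step 4: the source.}
Let $q_m$ be the density for $\bu_m$, and let $g_m=k_mq_m-f$. By \eqref{khat},
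$\hat k_iq_m$ is a probability density on $Z_i$. Since $\sum_i|c_i|\le C$, the
sequence $g_m$ is bounded in $L^1(Q)$. Uniform continuity on $K$ and
\eqref{equi} give
\begin{equation}\label{weak}
\int_Q\psi g_m\to0\qquad\text{for every }\psi\in C(Q).
\end{equation}
Put $\omega_m(t)=\norm{g_m(t)}_1$, extended by zero outside $(0,T)$. Then
$\omega_m\le C+CN^{-1}\sum_i1_{E_i}/|E_i|$. We claim that
\begin{equation}\label{frost2}
\int_I\omega_m\le C|I|^\sigma
\qquad\text{for all intervals with }|I|\le T .
\end{equation}
If $|I|\le T/N$, then $I$ overlaps at most two slots, and the claim follows
from \eqref{frost} and $N=B^m$. Otherwise $I$ overlaps at most $3N|I|/T$
slots, and the integral is at most $C|I|$.

\emph{Step 5: the field.}
Let $\zeta:\mathbb{R}\to[0,1]$ be continuous, equal to $0$ on $(-\infty,1/2]$
and to $1$ on $[1,\infty)$. For $0<\varepsilon<T$, write $\cG g_m=U_m+V_m$,
where
\[
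U_m(x,t)=\int_0^t\!\!\int_\Omega\zeta\Big(\frac{t-\tau}{\varepsilon}\Big)
G(x,y,t-\tau)\,g_m(y,\tau)\,dy\,d\tau .
\]
For fixed $(x,t)$ the kernel, extended by zero, is continuous in
$(y,\tau)\in Q$. So $U_m\to0$ pointwise by \eqref{weak}. By \eqref{gauss},
$|U_m|\le C/\varepsilon$. Dominated convergence gives $U_m\to0$ in $L^2(Q)$
and $U_m(T)\to0$ in $L^2(\Omega)$.

To estimate $V_m$, let $W_h(t)=\int_{t-h}^t\omega_m$. By \eqref{frost2} and
Fubini's theorem,
\[
\norm{W_h}_{L^2(0,T)}^2\le\norm{W_h}_{L^\infty(0,T)}\norm{W_h}_{L^1(0,T)}
\le Ch^{1+\sigma}.
\]
Minkowski's inequality and $\norm{G(\cdot,y,t)}_2\le Ct^{-1/2}$ yield
\[
\norm{V_m(t)}_2\le
C\int_{t-\varepsilon}^t(t-\tau)^{-1/2}\omega_m(\tau)\,d\tau
\le C\sum_hh^{-1/2}W_h(t),
\]
where $h$ runs over $\varepsilon,\varepsilon/2,\varepsilon/4,\dots$. Hence
$\norm{V_m}_{2,2}\le C\varepsilon^{\sigma/2}$, uniformly in $m$. Also
$V_m(T)=0$ for small $\varepsilon$, because $K$ is compact in $Q$.

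Letting $m\to\infty$ and then $\varepsilon\to0$, we find that $\cG g_m\to0$ in
$L^2(Q)$ and $\cG g_m(T)\to0$ in $L^2(\Omega)$. Therefore
$\Phi(k_mq_m)\to\Phi(f)<\eta$. Together with Steps 2 and 3, this shows that
$(\bu_m,k_m)$ has the required properties for large $m$.
\end{proof}

\subsection{The Existence Threshold}

If $J(\mathbf{0},0)=0$, the zero control solves every problem considered here.
In all other cases we have the following result.

\begin{thm}[Sharp conditions for existence]\label{thm:main}
Let (A1)--(A6) hold and let $J(\mathbf{0},0)>0$.
\begin{itemize}
\item[(i)] For $\delta>0$ and $1\le p<\infty$, the functional $J_p$ attains
its infimum on $\cU$ if and only if $p\ge4$. The functional $J$ does not
attain its infimum on $\cU$.
\item[(ii)] For $p,r\in[1,\infty]$ with $(r,p)\ne(\infty,2)$, and for any
$0<M<\infty$, the budget problem \eqref{budget} has a solution if and only if
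\[
\frac1p+\frac1r\le\frac12 .
\]
\item[(iii)] For $(r,p)=(\infty,2)$, the budget problem has a solution if
$M\le M_0(\Omega,D_q,T)$, and has none if $M\ge M_1(D_q)$.
\end{itemize}
In each of these cases of non-existence, the infimum is zero, already over
controls in $C_c^\infty(Q)$.
\end{thm}

\begin{proof}
Every element of $\cU$ with finite $J_p$ lies in $L^p(Q)\times L^2(Q)$. For
$p\ge4$, Theorem~\ref{thm:exist} gives a minimizer on the latter space, and
Theorem~\ref{thm:reg} places it in $\cU$. The existence statements in (ii) and
(iii) are contained in Theorem~\ref{thm:exist}.

In the remaining cases, Theorem~\ref{thm:zero} with $s=2$ shows that the
infimum is zero. We apply it with $r=p<4$ for $J_p$, with the given exponents
for (ii), and with the exponents $(2,2)$ for $J$ and for (iii). A control of
zero cost would have $k=0$, since $\gamma>0$. This would give
$J(\mathbf{0},0)=\Phi(0)=0$, contrary to the hypothesis.
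\end{proof}

The last argument also shows that admitting rougher velocities cannot restore
existence, as long as $k=0$ still produces the field $S^\circ$.

One might try to penalize $k$ more strongly in place of $\bu$. The next result
shows that no finite power of $k$ repairs the quadratic velocity cost. It also
shows that the range in Theorem~\ref{thm:zero} is exact for every $s$ when
$r=p<\infty$.

\begin{prop}[Stronger penalties on the actuation]\label{prop:s}
Let (A1)--(A6) hold, and let $J(\mathbf{0},0)>0$, $1\le p<\infty$ and
$2\le s<\infty$. The infimum of $J_p+\norm{k}_{s,s}^s$ on $\cU$ is zero if and
only if $2/p+1/s>1$.
\end{prop}

\begin{proof}
Let $s'=s/(s-1)$. The condition reads $p<2s'$, which is the hypothesis of
Theorem~\ref{thm:zero} for $r=p$. This proves sufficiency.

Suppose that $p\ge2s'$ and that the functional tends to zero along
$(\bu_j,k_j)\in\cU$. We claim that $q_j$ is bounded in $L^{s'}(Q)$. For $s=2$,
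this follows from Lemma~\ref{lem:volt}. For $s>2$, let $a=s'-1\in(0,1)$ and
$w=1+q_j\ge1$, so that $\int_\Omega w^a\le\int_\Omega w=1+|\Omega|$. Testing
the density equation with $w^{a-1}$ gives
\[
D_q\int_Qw^{a-2}|\nabla w|^2\le C+\int_Qw^{a-1}|\bb_j||\nabla w| .
\]
By Young's inequality, $g=w^{a/2}$ satisfies
$\int_0^T\norm{g}_{H^1}^2\le C+C\int_Q|\bb_j|^2w^a$. The planar
Gagliardo--Nirenberg inequality
$\int_\Omega g^{2+2/a}\le C\norm{g}_{H^1}^2\int_\Omega g^{2/a}$ and H\"older's
inequality then yield
\[
\norm{w}_{s',s'}^{1+a}\le C+C\norm{\bb_j}_{2s',2s'}^2\norm{w}_{s',s'}^{a}.
\]
The norm of $w$ is finite because $q_j\in L^4(Q)$, so the claim follows.

Hence $k_jq_j\to0$ in $L^1(Q)$. By \eqref{gauss}, $\cG(k_jq_j)(t)\to0$ in
$L^1(\Omega)$, uniformly in $t$. Fatou's lemma along a subsequence gives
$\Phi(0)\le\liminf\Phi(k_jq_j)=0$, a contradiction.
\end{proof}

We do not settle the range $M_0<M<M_1$ in Theorem~\ref{thm:main}(iii), nor
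whether the positive infimum in Proposition~\ref{prop:s} is attained when
$p<4$.

\section{Application to the Test Cases}

\citet{SMBB} simulate two problems on the unit square, which satisfies (A6).
Suppose that $\alpha,\gamma>0$. In the regulation problem, $z=0$ and $S_d=10$
on a boundary segment, so $S^\circ\not\equiv z$. In the tracking problem,
$z=S_0\ne0$ and the boundary datum vanishes. There, $S^\circ\equiv z$ would
make $S_0$ a nonzero stationary solution in $H_0^1(\Omega)$, which the maximum
principle excludes. Thus $J(\mathbf{0},0)>0$ in both cases. By
Theorem~\ref{thm:main}, neither continuous problem has an optimal control in
its unconstrained quadratic form.

This does not contradict the reported computations, which are carried out on a
fixed mesh. The maximum speed $\sqrt2$ reported for the first test case also
suggests that the components of $\bu$ were bounded. With such bounds,
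Theorem~\ref{thm:exist} and the observation after its proof give an optimal
control without any bound on $k$. Without them, adding an arbitrarily small
positive multiple of $\int_Q|\bu|^4$ to the cost gives an optimal control in
$\cU$, and no lower power does.

\end{document}
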